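\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\sfJ}{{\sf J}}
\newcommand{\ud}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\pr}{pr}
\newcommand{\newP}[1]{\medskip\noindent{\bf #1:}}
\renewcommand{\labelenumi}{\upshape(\roman{enumi})}

\title{The number and type of critical points\\ in regularized linear networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The subject of this paper is the critical point diagram of a continuous-depth linear network of width $d$, trained with weight decay $\lambda$. For a normal target and white input, Taghvaei, Kim and Mehta showed that each logarithm of the target continues to a branch of critical points for small $\lambda$. Here the entire critical set is counted, for any target and any non-singular input covariance. It has $(\kappa+o(1))\lambda^{-2\lfloor d/2\rfloor}$ connected components as $\lambda\downarrow0$. For all targets outside a proper algebraic set, $\kappa$ is positive and is given by an algebraic counting formula. It is also positive in the normal case above, where the logarithmic branches account for only $O(\lambda^{-\lfloor d/2\rfloor})$ components. The local minima are far fewer. For targets with positive determinant, they occupy an order of $1/\lambda$ components if $d=2$. If $d\ge3$, they occupy at least two components for small $\lambda$, and never more than a constant that depends only on $d$. All non-principal logarithmic branches start as saddle points.
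\end{abstract}

\section{Introduction}

This paper asks how many critical points a regularized linear neural network has, and how many of them are local minima. Without regularization the landscape is benign: under mild conditions all local minima are global \cite{BH,Kaw}, and near the identity a residual network has no other critical points \cite{HM}. Taghvaei, Kim and Mehta \cite{TKM} observed that arbitrarily small weight decay changes this picture. Their model is the one used here.

\newP{Problem} A matrix $R\in M_d(\R)$, $d\ge2$, is to be learned from pairs $(X_0,Z)$, where $Z$ equals $RX_0$ plus independent centered noise of finite variance. The second moment $\Sigma={\sf E}[X_0X_0^\top]$ is positive definite.

\newP{Solution architecture} The network maps $X_0$ to $\Phi_TX_0$, where $\dot\Phi_t=A_t\Phi_t$ and $\Phi_0=I$. Rescaling time replaces $(\lambda,T)$ by $(\lambda/T,1)$, so the depth is taken to be $T=1$. Up to an additive constant, the regularized mean-squared loss on $L^2([0,1];M_d(\R))$ is
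\begin{equation}\label{eq:J}
\sfJ[A]=\frac\lambda2\int_0^1\|A_t\|^2\ud t+L(\Phi_1),\qquad
L(F):=\frac12\tr\big((F-R)\Sigma(F-R)^\top\big),
\end{equation}
where $\lambda>0$ and $\|\cdot\|$ is the Frobenius norm.

In \cite{TKM} the critical points of \eqref{eq:J} are reduced to a transcendental matrix equation. The main result on its solutions, \cite[Theorem 2]{TKM}, assumes that $\Sigma=I$ and that $R$ is normal, non-derogatory and without eigenvalues in $(-\infty,0]$. It continues each real logarithm of $R$ to a branch of constant weights for $\lambda$ near $0$. Non-normal targets, and the types of the critical points, are examined there numerically for $d=2$.

Later work on regularized linear networks mostly concerns finite depth, where the equations are polynomial. Stationary points are counted by algebraic geometry in \cite{MCTH}, the Morse property is studied in \cite{BCL}, and the landscape of deep matrix factorization is described in \cite{CJW,KP}. Minimum-norm residual networks with embedding layers are computed in \cite{Boix}. In geometry, the trajectories that arise here are known as the geodesics of an invariant metric on $GL(d)$ \cite{ALRV,MN}, and their conjugate and cut times on $SL(2)$ are found in \cite{PS,LB}. The closest counting results known to us bound the number of geodesics in Carnot groups \cite{AGL,LR}. We know of no earlier count for \eqref{eq:J} with $d\ge2$.

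There are two contributions. Theorem~\ref{thm:count} gives an asymptotic law for the number of all critical points, without the assumptions of \cite{TKM} on $R$ and $\Sigma$. Theorem~\ref{thm:type} determines the order of the number of local minima. The notation is set up in Sec.~\ref{sec:ham}, the results appear in Sec.~\ref{sec:crit}, and complete proofs are in the Appendix.

\section{Hamilton's formulation and the characteristic equation}\label{sec:ham}

With $F=\Phi_1$, elimination of the co-state from Hamilton's equations turns $\nabla\sfJ[A]=0$ into
\begin{equation}\label{eq:stat}
\lambda A_t=\Phi_t^{-\top}F^\top(R-F)\Sigma\,\Phi_t^\top .
\end{equation}

\begin{proposition}[{\cite[Proposition 2]{TKM}}]\label{prop:TKM}
The critical points of $\sfJ$ and their trajectories are
\[
A_t=e^{2t\Omega}Ce^{-2t\Omega},\qquad \Phi_t=e^{2t\Omega}e^{tC^\top},\qquad \Omega:=\tfrac12(C-C^\top),
\]
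where $C\in M_d(\R)$ is any solution of the characteristic equation
\begin{equation}\label{eq:char}
\lambda C=F^\top(R-F)\Sigma,\qquad F=e^{2\Omega}e^{C^\top}.
\end{equation}
The weight $A_t$ is constant if and only if $C$ is normal.
\end{proposition}

The solutions of \eqref{eq:char} form a compact set (Lemma~\ref{lem:bound}), which is therefore homeomorphic to the critical set. Symmetries of $R$ can produce continuous families of solutions. For this reason $N(\lambda)$ is defined as the number of \emph{connected components} of the critical set, and $N_{\min}(\lambda)$ as the number of components that contain a local minimizer.

\begin{definition}
Let $m=\lfloor d/2\rfloor$. The \emph{frequencies} of $C$ are the numbers $\omega_1\ge\dots\ge\omega_m\ge0$ and $\nu_1\ge\dots\ge\nu_m\ge0$ such that the eigenvalues of $\Omega$ are $\pm i\omega_j$ and the eigenvalues of $C$ have imaginary parts $\pm\nu_j$. For odd $d$, each list has one further zero.
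\end{definition}

For normal $C$ one has $\omega=\nu$. In general the $2m$ frequencies are independent, and each can be of order $1/\lambda$. To describe this regime, put $\tau=e^{2\Omega}$, $h=e^{C^\top}$ and $Y=\lambda C^\top h^{-1}$. Then \eqref{eq:char} becomes
\begin{equation}\label{eq:alg}
R=\tau\,(h+Y^\top\Sigma^{-1}).
\end{equation}
As $\lambda\downarrow0$ the phases of $\tau$ and $h$ rotate rapidly. Treating them as free unknowns gives a system of polynomial equations and inequalities.

\begin{definition}\label{def:limit}
Let $\alpha_1>\dots>\alpha_m>0$ and $\beta_1>\dots>\beta_m>0$. A \emph{limit solution} with frequencies $(\alpha,\beta)$ is a triple $(\tau,h,Y)\in SO(d)\times M_d(\R)^2$ that satisfies \eqref{eq:alg} and the following conditions:
\begin{enumerate}
\item $hY=Yh=:X$, and $\tau$ commutes with $W:=\frac12(X^\top-X)$.
\item The non-zero eigenvalues of $W$ are $\pm i\alpha_j$, and those of $X$ are $\pm i\beta_j$.
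\item If $d$ is odd, $h$ and $Y$ act on the line $\ker X$ by scalars $z\ge0$ and $y\le0$, not both zero.
\end{enumerate}
The number of these triples is denoted by ${\sf n}(\alpha,\beta)$.
\end{definition}

\section{Critical points}\label{sec:crit}

Let $\sigma_-$ and $\sigma_+$ be the smallest and largest eigenvalues of $\Sigma$, and set
\[
b=\frac{\sigma_+}{\sigma_-}(d+\|R\|),\qquad M=\sigma_+b\,(b+\|R\|).
\]
Throughout, $K_d$ is a constant that depends only on $d$.

\begin{theorem}\label{thm:count}
Let $d\ge2$ and let $\Sigma$ be positive definite.
\begin{enumerate}
\item For every $R\in M_d(\R)$ and $\lambda>0$, one has $N(\lambda)\le K_d(1+M/\lambda)^{2m}$, and at most $K_d(1+M/\lambda)^m$ components contain a constant weight. The limit
\[
\kappa(R,\Sigma):=\lim_{\lambda\downarrow0}\lambda^{2m}N(\lambda)
\]
exists for every $R$.
\item For every $R$ outside a proper algebraic subset of $M_d(\R)$, which depends on $\Sigma$,
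\begin{equation}\label{eq:kappa}
\kappa(R,\Sigma)=\frac1{(2\pi^2)^m}\int{\sf n}(\alpha,\beta)\ud\alpha\ud\beta\;>\;0 .
\end{equation}
\item If $\det R>0$, and either $R$ is normal or $d=2$, then $\kappa(R,I)>0$.
\end{enumerate}
\end{theorem}

\begin{proof}(Sketch)
Divide the frequency space into boxes of one period each. The equations on the different boxes belong to a single o-minimal family, so each box carries at most $K_d$ components. A variational identity shows that most components stay within one box. The count is then a lattice sum, and the sum converges to an integral. For positivity, a limit solution is obtained by minimizing $L$ over matrices with paired eigenvalues, and is then perturbed to a non-degenerate one. The proof is in Appendices~\ref{app:upper}--\ref{app:normal}.
\end{proof}

\begin{remark}
With $F(C)=e^{2\Omega}e^{C^\top}$, equation \eqref{eq:char} reads $R=F(C)+\lambda F(C)^{-\top}C\Sigma^{-1}$. By Sard's theorem, for each $\lambda\ge0$ almost every $R$ is a regular value of the right-hand side. For such $R$ and $\lambda>0$, the components are single points. The case $\lambda=0$ extends the expansion of \cite[Theorem 2]{TKM} to almost every $R$ with $\det R>0$: each solution of $F(C_0)=R$ continues to a branch
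\[
C(\lambda)=C_0-\lambda\,{\sf D}F(C_0)^{-1}\big[R^{-\top}C_0\Sigma^{-1}\big]+O(\lambda^2).
\]
\end{remark}

\begin{remark}
Neither the exceptional set in (ii) nor the sign condition in (iii) can be omitted. Take $\Sigma=I$ and $R=\mathrm{diag}(1,-1)$. By \eqref{eq:stat} at $t=0$ and $t=1$, the matrix $2\lambda\Omega$ is the skew part of the diagonal matrix $F^\top R+RF^\top$. So $\Omega=0$, all solutions lie in one box, and $N(\lambda)\le K_2$.
\end{remark}

The \emph{index} of a critical point is the largest dimension of a subspace of $L^2$ on which the Hessian of $\sfJ$ is negative definite. A \emph{strict saddle} is a critical point of positive index.

\begin{theorem}\label{thm:type}
Let $R\in M_d(\R)$, let $\Sigma$ be positive definite, and let $\lambda>0$.
\begin{enumerate}
\item If $d\ge3$, every critical point has index at least $\omega_1/\pi-2$. For each integer $q\ge0$, at most $K_d(q+3)^{2m}$ components contain a point of index at most $q$. In particular, $N_{\min}(\lambda)\le9^mK_d$.
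\item For every $d\ge2$, a constant critical point with $\nu_1>\pi$ is a strict saddle.
\item If $d=2$, then $N_{\min}(\lambda)\le K_2(1+M/\lambda)$.
\item Let $\det R>0$. For all sufficiently small $\lambda$, one has $N_{\min}(\lambda)\ge2$ if $d\ge3$, and $N_{\min}(\lambda)\ge c/\lambda$ if $d=2$, where $c=c(R,\Sigma)>0$. For every such $R$ if $d=2$, and almost every such $R$ if $d\ge3$, there is a non-global local minimizer for all small $\lambda$.
\end{enumerate}
\end{theorem}

\begin{proof}(Sketch)
Parts (i)--(iii) use deformations of the trajectory that fix $\Phi_1$, so that only the regularization term varies. Part (iv) uses the fundamental group of $GL^+(d)$, which is $\Z$ for $d=2$ and $\Z/2$ for $d\ge3$. The proof is in Appendix~\ref{app:type}.
\end{proof}

\begin{example}[Normal]
Let $R$ be the planar rotation by $\pi/2$ and $\Sigma=I$, as in \cite[Example 1]{TKM}. The number of components is of order $\lambda^{-2}$, and only $O(\lambda^{-1})$ of them contain constant weights. The $n$-th logarithmic branch starts at $\nu_1=|\pi/2+2n\pi|$. For $n\ne0$ and small $\lambda$ it is therefore a strict saddle. This corrects the numerical classification of these points as local minima in \cite{TKM}. The number $N_{\min}(\lambda)$ is nevertheless of order $\lambda^{-1}$.
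\end{example}

\begin{example}[Non-normal]
Let $R=\left[\begin{smallmatrix}0&-1\\1&\mu\end{smallmatrix}\right]$ and $\Sigma=I$. One branch for this family is computed numerically in \cite[Example 2]{TKM}. Since $\det R=1$, for every $\mu$ one has $N(\lambda)\sim\kappa\lambda^{-2}$ with $\kappa>0$, and $N_{\min}(\lambda)$ is of order $\lambda^{-1}$.
\end{example}

\section{Conclusion}

For a generic target, the critical set of the regularized network has asymptotically $\kappa(T/\lambda)^{2\lfloor d/2\rfloor}$ components, and all but a vanishing fraction consist of non-constant weights that are not local minimizers. From width three on, the number of components of bounded index is bounded independently of the data, the depth and the regularization. Two questions are not settled here: the size of $K_d$, and whether $\kappa(R,\Sigma)>0$ for every $R$ with positive determinant.

\section{Appendix}

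\newP{Notation} The Frobenius inner product is $\langle\cdot,\cdot\rangle$. The scalars $s,y,z$ and all objects with the subscript $*$ are present only when $d$ is odd.

\emph{Definable} refers to the structure $\R_{\rm an,exp}$, generated by the semialgebraic sets, the real exponential, and analytic functions restricted to compact cubes. This structure is o-minimal \cite{vdDM}. Two consequences are used \cite[Chapters 3, 7, 9]{vdD}:
\begin{itemize}
\item[(F1)] In a definable family of sets, the number of connected components is a bounded definable function of the parameters.
\item[(F2)] A definable subset of $\R^p\times\R^q$ is a finite union of connected $C^1$ cells. On each cell, the projection to $\R^p$ either has a null image or is a submersion with connected fibers.
\end{itemize}
Also, a semialgebraic set with empty interior lies in a proper algebraic set, and a semialgebraic function is smooth on a dense open set.

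\subsection{The upper bounds in Theorem~\ref{thm:count}(i)}\label{app:upper}

Bounding the solutions of a trigonometric system one period at a time is an idea from \cite{Kho}. Integer labels are combined with semialgebraic finiteness in a similar way in \cite{AGL}. Here the labels are allowed to be real.

Put $f(C)=(\omega/\pi,\nu/2\pi)\in\R^{2m}$, and let $a=(k,l)\in\R^m\times\R^m$. Extend each $v\in\{\omega,\nu,k,l\}$ to the $d$-vector $(v,-v)$ or $(v,-v,0)$. Let $Z_\lambda(a)$ be the set of $C$ with $|f(C)-a|_\infty<1$ for which the following holds. There are a listing $\mu_1,\dots,\mu_d$ of the eigenvalues of $C$ with $\im\mu_j=\nu_j$, and real polynomials $p_1,p_2$ of degree less than $d$, such that
\[
p_1(i\omega_j)=e^{2i\omega_j-2\pi ik_j},\qquad
p_2^{(r)}(\mu_j)=e^{\mu_j-2\pi il_j}\quad(0\le r<\text{multiplicity of }\mu_j),
\]
and
\begin{equation}\label{eq:relaxed}
\lambda C=F^\top(R-F)\Sigma,\qquad F=\tau h,\quad\tau=p_1(\Omega),\quad h=p_2(C^\top).
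\end{equation}
For $a\in\Z^{2m}$, Hermite interpolation gives $\tau=e^{2\Omega}$ and $h=e^{C^\top}$. In that case $Z_\lambda(a)$ consists exactly of the solutions of \eqref{eq:char} with $|f-a|_\infty<1$.

All the exponents above have imaginary part in $[-2\pi,2\pi]$. Hence the sets $Z_\lambda(a)$ form a definable family with parameters $(R,\Sigma,\lambda,a)$. Let $n_\lambda(a)$ be the number of components of
\begin{equation}\label{eq:box}
\{C\in Z_\lambda(a):\ f(C)-a\in[0,1)^{2m}\}.
\end{equation}
By (F1), $n_\lambda(a)$ is definable and bounded by a constant $K_d$.

\begin{lemma}\label{lem:bound}
Let $a\in\R^{2m}$, $C\in Z_\lambda(a)$ and $Y=\lambda C^\top h^{-1}$. Then $\|F-R\|\le b$, $\|Y\|\le\sigma_+b$ and $\|\lambda C\|\le M$.
\end{lemma}
\begin{proof}
Put $G=F-R$. The matrix $\tau$ is orthogonal, and \eqref{eq:relaxed} gives $Y=-\Sigma G^\top\tau$. The eigenvalues of $Y$ have moduli $\lambda|\mu_j|e^{-\re\mu_j}\ge-\lambda\re\mu_j$. Therefore
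\[
\tr(F^\top G\Sigma)=-\lambda\tr C\le d\|Y\|\le d\sigma_+\|G\|.
\]
It follows that $\sigma_-\|G\|^2\le\tr(G^\top G\Sigma)\le\sigma_+(d+\|R\|)\|G\|$. This is the first bound, and the other two follow from it.
\end{proof}

Thus the solutions of \eqref{eq:char} are covered by the sets \eqref{eq:box} with $a\in\Z^{2m}\cap[0,M/\lambda]^{2m}$. This proves the bound on $N(\lambda)$. If $C$ is normal then $\omega=\nu$, so $k$ determines $l$. This proves the bound for constant weights.

By (F2), the solution set is a finite union of connected $C^1$ cells, and $\sfJ$ is constant on each of them. Consequently $\sfJ$ is constant on each component of the critical set.

\subsection{Existence of the limit in Theorem~\ref{thm:count}(i)}

Fix $R$ and $\Sigma$. Call $a$ \emph{separated} if $|k_i|$, $|l_i|$, $|k_i-k_j|$ and $|l_i-l_j|$ exceed $2$ for all $i\le m$ and all $j\le m$ with $j\ne i$. In that case, for $C\in Z_\lambda(a)$, both $C$ and $\Omega$ have simple spectrum, and $\tau,h$ depend smoothly on $(a,C)$. Call $a$ \emph{good} if it is separated and $f$ takes finitely many values on $Z_\lambda(a)$. This condition is definable in $(\lambda,a)$.

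\begin{lemma}\label{lem:good}
For each $\lambda>0$, almost every separated $a$ is good.
\end{lemma}
\begin{proof}
Let $\Gamma=\{(a,C):a\text{ separated},\ C\in Z_\lambda(a)\}$. Along a $C^1$ curve in $\Gamma$, equation \eqref{eq:relaxed} and $hC^\top=C^\top h$ give
\[
\ud L(F)=-\lambda\tr(C^\top F^{-1}\ud F)=-\lambda\tr(C^\top\tau^{-1}\ud\tau)-\lambda\tr(C^\top h^{-1}\ud h).
\]
The spectral projections $\Pi_j$ of a matrix with simple spectrum satisfy $\tr(\Pi_i\ud\Pi_j)=0$, as one sees by differentiating $\Pi_j^2=\Pi_j$. So if $B=\sum b_j\Pi_j$ and $g=\sum e^{c_j}\Pi_j$, then $\tr(Bg^{-1}\ud g)=\sum b_j\ud c_j$. Since $\tau^{-1}\ud\tau$ is skew,
\begin{align*}
\tr(C^\top\tau^{-1}\ud\tau)&=-\tr(\Omega\tau^{-1}\ud\tau)=\ud\|\Omega\|^2-4\pi\sum_{j\le m}\omega_j\ud k_j,\\
\tr(C^\top h^{-1}\ud h)&=\tfrac12\ud\tr(C^2)+4\pi\sum_{j\le m}\nu_j\ud l_j .
\end{align*}
Now $\|C\|^2=\tr(C^2)+2\|\Omega\|^2$. Hence the function $H=L(F)+\frac\lambda2\|C\|^2$ satisfies
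\begin{equation}\label{eq:envelope}
\ud H=4\pi\lambda\sum_{j\le m}(\omega_j\ud k_j-\nu_j\ud l_j).
\end{equation}
Decompose $\Gamma$ by (F2), and consider a cell that projects submersively to $a$-space. By \eqref{eq:envelope}, $H$ is constant on its fibers, so it is a $C^1$ function of $a$ alone. Again by \eqref{eq:envelope}, the gradient of this function is $4\pi\lambda(\omega,-\nu)$. So $f$ is constant on each fiber of the cell. There are finitely many such cells, and the remaining cells project to a null set.
\end{proof}

The next step is Davenport's principle \cite{Dav}; see \cite{BW} for the o-minimal setting. Let $g_\lambda(a)$ be bounded, integer-valued, definable in $(\lambda,a)$, and supported in the cube $[-1,M/\lambda]^{2m}$. By (F1), on each line parallel to an axis it is piecewise constant with a uniformly bounded number of pieces. Its sum and its integral along the line thus differ by $O(1)$. Replacing sums by integrals one coordinate at a time yields
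\begin{equation}\label{eq:dav}
\sum_{a\in\Z^{2m}}g_\lambda(a)=\int g_\lambda(a)\ud a+O(\lambda^{1-2m}).
\end{equation}
By Lemma~\ref{lem:good}, the points of the cube that are not good have volume $O(\lambda^{1-2m})$. By \eqref{eq:dav}, they include only $O(\lambda^{1-2m})$ integer points.

Let $a$ be a good integer point. Then $Z_\lambda(a)$ is open in the solution set of \eqref{eq:char}, and $f$ is constant on each of its finitely many components. Each of these is therefore open and closed in the whole solution set, and lies over a single box. So $n_\lambda(a)$ counts entire components, and they meet no other box. Every other box meets at most $K_d$ components. Hence
\begin{equation}\label{eq:sum}
N(\lambda)=\sum_{a\in\Z^{2m}}n_\lambda(a)+O(\lambda^{1-2m})
=\lambda^{-2m}\int n_\lambda(x/\lambda)\ud x+O(\lambda^{1-2m}).
\end{equation}
For fixed $x$, the function $\lambda\mapsto n_\lambda(x/\lambda)$ is definable and integer-valued, so it is constant for small $\lambda$. By dominated convergence the limit $\kappa$ exists, and
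\begin{equation}\label{eq:kappa0}
\kappa(R,\Sigma)=\int\lim_{\lambda\downarrow0}n_\lambda(x/\lambda)\ud x .
\end{equation}
This completes the proof of part (i).\qed

\subsection{Existence of non-degenerate limit solutions}

Let $\mathcal U$ be the open set of real matrices $X$ with the following two properties. First, $X$ has eigenvalues $\xi_j,\bar\xi_j$ with $\im\xi_1>\dots>\im\xi_m>0$, and a real eigenvalue $\xi_*$. Second, $W=\frac12(X^\top-X)$ has eigenvalues $\pm i\alpha_j$ with $\alpha_1>\dots>\alpha_m>0$. Let $\Pi_j,\Pi_*$ be the spectral projections of $X$ for $\xi_j,\xi_*$. Write $W=\sum\alpha_jE_j$, where the real skew matrix $E_j$ generates the rotations of the $j$-th invariant plane of $W$.

For $u=(\varphi,w,s)\in\R^m\times\mathbb C^m\times(\R\setminus\{0\})$, define
\begin{equation}\label{eq:param}
\tau=e^{\sum\varphi_jE_j},\qquad h=2\re\sum e^{w_j}\Pi_j+z\Pi_*,\qquad Y=2\re\sum\xi_je^{-w_j}\Pi_j+y\Pi_*,
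\end{equation}
where $z=\max(s,0)$ and $y=\min(s,0)$. Put
\[
\rho(X,u)=\tau(h+Y^\top\Sigma^{-1}),\qquad \Psi(X,u)=(\rho,\alpha,\xi,\xi_*).
\]
The map $\Psi$ is real-analytic, and its domain and codomain both have dimension $d^2+m+d$. A point is \emph{regular} if ${\sf D}\Psi$ is invertible there.

Let $\mathcal W$ be the submanifold on which $\xi=i\beta$ is imaginary and $\xi_*=0$. It has dimension $d^2+2m$. By \eqref{eq:param}, the limit solutions correspond bijectively to the points of $\mathcal W$ with $\rho=R$ whose \emph{phases} $\varphi_j,\im w_j$ lie in $[0,2\pi)$. All these objects are semialgebraic in the variables $(X,e^{i\varphi_j},e^{w_j},s)$.

One observation is used twice. Let $X$ have distinct non-zero eigenvalues $\pm i\beta_j$, $j\le m$, and a zero eigenvalue if $d$ is odd. Then
\begin{equation}\label{eq:simple}
\text{for a dense set of $g$, the symmetric and skew parts of $gXg^{-1}$ have simple spectrum.}
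\end{equation}
Indeed, the product of the two discriminants is a rational function of $g$. It is not identically zero, because $X$ is similar to a block-diagonal matrix with blocks $\beta_j\left[\begin{smallmatrix}0&-t_j\\1/t_j&0\end{smallmatrix}\right]$, where the $t_j>0$ are arbitrary.

\begin{lemma}\label{lem:regular}
The regular points are dense in $\mathcal W$.
\end{lemma}
\begin{proof}
By \eqref{eq:simple}, it suffices to treat a fixed $X\in\mathcal U$ whose symmetric part has simple spectrum. By analyticity in $u$, it then suffices to find one regular point $(X,u)$ for each sign of $s$.

\emph{Step 1.} For $v=(\varphi,w,w_*)\in\R^m\times\mathbb C^m\times\R$, put
\[
P(X,v)=\sum\varphi_jE_j+2\re\sum w_j\Pi_j+w_*\Pi_* .
\]
The linear map $P(X,\cdot)$ is injective. To see this, suppose $P(X,v)=0$. The skew matrix $\sum\varphi_jE_j$ then commutes with $X$, hence with $X^\top$ and with $X+X^\top$. It is thus diagonal in a real orthonormal basis, and so vanishes. It follows that $v=0$.

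First-order perturbation theory gives
\[
2\ud\alpha_j=\tr(E_j\ud X),\qquad \ud\xi_j=\tr(\Pi_j\ud X),\qquad \ud\xi_*=\tr(\Pi_*\ud X).
\]
So $(\alpha,\xi,\xi_*)$ is a submersion at $X$. Let $\mathcal M$ be its level set through $X$. The tangent vectors $\delta X$ of $\mathcal M$ satisfy $\langle\delta X^\top,P(X,v)\rangle=0$ for all $v$. The point $(X,u)$ is regular exactly when the restriction of $\rho$ to $\mathcal M$, with $u$ free, has invertible derivative there.

\emph{Step 2.} At $v^\circ=(2\alpha,\xi,\xi_*)$, one has $P(X',v^\circ)=X'^\top$ for all $X'\in\mathcal M$. The derivative of $P$ on $\mathcal M\times\R^{m+d}$ at $(X,v^\circ)$ is therefore
\[
(\delta X,\delta v)\mapsto\delta X^\top+P(X,\delta v).
\]
The two terms are orthogonal and each is injective, so this derivative is invertible. Define
\[
Q(X,v)=e^{\sum\varphi_jE_j}\Big(2\re\sum e^{w_j}\Pi_j+e^{w_*}\Pi_*\Big).
\]
Then $(Q(X,tv)-I)/t\to P(X,v)$ locally in $C^1$ as $t\to0$. So $Q$, restricted to $\mathcal M\times\R^{m+d}$, has invertible derivative at $(X,tv^\circ)$ for small $t>0$.

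\emph{Step 3.} Suppose $d$ is even or $s>0$. As $c\to\infty$,
\[
e^{-c}\rho(X,\varphi,w+c,e^cs)\to\tau h=Q(X,\varphi,w,\log s)
\]
locally in $C^1$, which gives a regular point. If $s<0$, then instead
\[
e^{-c}\rho(X,\varphi,w-c,e^cs)\to\tau Y^\top\Sigma^{-1}.
\]
The diffeomorphism $B\mapsto-(B\Sigma)^{-\top}$ of $GL(d)$ turns this limit into $-\tau Y^{-1}$. This equals $Q$ evaluated at $w_j+\log(-1/\xi_j)$ and $w_*=\log(-1/s)$. Since $\xi$ is constant on $\mathcal M$, Step 2 again gives a regular point.
\end{proof}

\begin{lemma}\label{lem:dense}
The set $\rho(\mathcal W)$ is dense in $M_d(\R)$.
\end{lemma}
\begin{proof}
Let $\mathcal E$ be the closed semialgebraic set of real matrices whose eigenvalues can be listed, with multiplicity, as $\zeta_1,\bar\zeta_1,\dots,\zeta_m,\bar\zeta_m$ and $z\ge0$. The $\zeta_j$ may be real. Let $\mathcal E'$ be the subset on which the $\zeta_j$ are non-zero and can be chosen with arguments $0<\theta_1<\dots<\theta_m<\pi$. It is dense in $\mathcal E$: take a real Schur form with each pair in a $2\times2$ diagonal block, and perturb these blocks.

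\emph{Step 1.} Give $M_d(\R)$ the inner product $\langle B,B'\rangle_\Sigma=\tr(B\Sigma B'^\top)$, so that $L(F)$ is half the squared distance from $F$ to $R$. The claim is that, for a dense set of $R$, the nearest point of $\mathcal E$ is unique and has all $\zeta_j\ne0$.

The squared distance to $\mathcal E$ is smooth on a dense open set. There the nearest point is unique and equals $\pr(R)=R-\frac12\nabla\mathrm{dist}^2(R,\mathcal E)$. In particular ${\sf D}\pr$ is self-adjoint. If the claim fails, there is an open set on which $\pr$ is smooth of constant rank and $0$ is an eigenvalue of $\pr(R)$ of constant multiplicity $p\ge2$. Fix $R$ in this set and put $\hat F=\pr(R)$.

Let $D$ be the orthogonal projection of $\R^d$ onto an invariant plane on which $\hat F$ is nilpotent. The spectrum of $\hat F+tD$ is that of $\hat F$ with a pair $0,0$ replaced by $t,t$. Hence $\hat F+tD\in\mathcal E$ for all real $t$. It follows that $\langle R'-\hat F,D\rangle_\Sigma=0$ whenever $\pr(R')=\hat F$. By the constant rank theorem, $D$ is orthogonal to $\ker{\sf D}\pr(R)$, so it lies in the range of ${\sf D}\pr(R)$.

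Let $\chi(F)$ be the sum of the $p$ eigenvalues of $F$ nearest to $0$. This function is analytic near $\hat F$, and $\chi\circ\pr=0$ near $R$. So the derivative of $\chi$ in the direction $D$ vanishes. But $\chi(\hat F+tD)=2t$. This contradiction proves the claim.

\emph{Step 2.} Fix $R$ as in the claim. By uniqueness and compactness, there is $c>\min_{\mathcal E}L$ such that all $\zeta_j$ are non-zero on $\mathcal E\cap\{L\le c\}$. On $\mathcal E'$, define the barrier
\[
G=-\sum_{j=0}^m\log\frac{\theta_{j+1}-\theta_j}{\pi}\ \ge0,\qquad\theta_0=0,\quad\theta_{m+1}=\pi.
\]
For small $\epsilon>0$ the set $\{F\in\mathcal E':L+\epsilon G\le c\}$ is non-empty and compact. So $L+\epsilon G$ has a minimizer $h\in\mathcal E'$. Its spectrum is simple; let $\Pi_j,\Pi_*$ be its spectral projections. Near $h$, the only constraint is $z\ge0$. With $Y=\Sigma(R-h)^\top$, the differentials at $h$ are
\[
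\ud L=-\tr(Y\ud F),\qquad \ud\theta_j=\im\big(\tr(\Pi_j\ud F)/\zeta_j\big),\qquad \ud z=\tr(\Pi_*\ud F).
\]
Since $G$ depends only on $\theta$, the first-order optimality condition is
\[
Y=2\re\sum\frac{i\beta_j}{\zeta_j}\Pi_j+y\Pi_*,\qquad\beta_j\in\R,\quad y\le0,\quad yz=0.
\]
Moreover $R=h+Y^\top\Sigma^{-1}$.

Perturb the $\beta_j$ so that their moduli are distinct and non-zero. If $y=z=0$, make $z$ slightly positive. Relabel the eigenvalues so that $\beta_1>\dots>\beta_m>0$. Finally, use \eqref{eq:simple} to conjugate $h$ and $Y$ by a matrix close to $I$ so that $X=hY\in\mathcal U$. The result has the form \eqref{eq:param} with $\varphi=0$. It is a point of $\mathcal W$ at which $\rho$ is arbitrarily close to $R$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:count}(ii)}

\newP{Positivity of the integral} By Lemmas~\ref{lem:regular} and~\ref{lem:dense}, the image under $\rho$ of the regular points of $\mathcal W$ is dense. It is semialgebraic, so its complement lies in a proper algebraic set. For $R$ in this image, the inverse function theorem for $\Psi$ shows that ${\sf n}\ge1$ on a non-empty open set.

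\newP{The formula} Consider the points of $\mathcal W$ that are not regular or have a phase in $2\pi\Z$. Add the points obtained by allowing $s=0$ in \eqref{eq:param}. Together they form a semialgebraic set of dimension less than $d^2+2m$. Its image under $(\rho,\alpha,\beta)$ is a null semialgebraic set. So, for $R$ outside a proper algebraic set, $(R,\alpha,\beta)$ avoids this image for almost every $(\alpha,\beta)$.

Fix such a triple. Its limit solutions are isolated and form a semialgebraic set, so there are finitely many. Put $x=(\alpha/\pi,\beta/2\pi)$. The limit in \eqref{eq:kappa0} vanishes outside the closure of the region of ordered frequencies. It is therefore enough to prove that
\begin{equation}\label{eq:match}
n_\lambda(x/\lambda)={\sf n}(\alpha,\beta)\qquad\text{for all small }\lambda.
\end{equation}

Modify \eqref{eq:param} by choosing $(z,y)$ on the curve $zy=\lambda\log z$. For $s>0$, take $z=s$. For $s<0$, take $y=s$, and let $z\in(0,1)$ be the unique solution. In the latter case $z\to0$ as $\lambda\downarrow0$, and $0<\partial z/\partial s<z/|s|$. In both cases $(z,y)$ converges locally in $C^1$ to the earlier choice. Denote the modified $\rho$ by $\rho_\lambda$. Then
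\[
\Psi_\lambda(X,u)=\big(\rho_\lambda,\ \alpha(X)-\tfrac\lambda2\varphi,\ \xi(X)-\lambda w,\ \xi_*(X)-zy\big)
\]
converges to $\Psi$ locally in $C^1$.

Let $a=(k,l)=x/\lambda$, which is separated for small $\lambda$. Make the substitution
\[
X=\lambda C^\top,\qquad\varphi_j=2\omega_j-2\pi k_j,\qquad w_j=\mu_j-2\pi il_j,\qquad z=e^{\mu_*},\qquad y=\lambda\mu_*e^{-\mu_*},
\]
where $\mu_*$ is the real eigenvalue of $C$. It turns \eqref{eq:relaxed} into $\Psi_\lambda=(R,\alpha,i\beta,0)$, and the condition in \eqref{eq:box} says that the phases lie in $[0,2\pi)$. By the inverse function theorem, for small $\lambda$ there is exactly one point of \eqref{eq:box} near each limit solution. Different limit solutions give different points, since $C$ determines $(\tau,h,Y)$.

It remains to exclude other points. Take any sequence of points of \eqref{eq:box} with $\lambda\downarrow0$. By Lemma~\ref{lem:bound}, the matrices $X,h,Y$ are bounded, and so are the eigenvalues $e^{w_j}$ and $\xi_je^{-w_j}$. Since $\im\xi_j\to\beta_j>0$, the $w_j$ are bounded. Thus $\xi_j\to i\beta_j$.

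The pair $(z,y)$ is also bounded, with $z>0$ and $y=\lambda(\log z)/z\le\lambda/e$. Its limit points satisfy $z\ge0\ge y$ and $zy=0$. The case $z=y=0$ is excluded by the choice of $(R,\alpha,\beta)$. Put $s=z$ if the limit has $z>0$, and $s=y$ otherwise. Then a subsequence of $(X,u)$ converges to a point of $\mathcal W$ with $\Psi=(R,\alpha,i\beta,0)$. Its phases lie in $(0,2\pi)$, again by the choice of the triple. So it is one of the limit solutions. This proves \eqref{eq:match}, and hence \eqref{eq:kappa}.\qed

\subsection{Proof of Theorem~\ref{thm:count}(iii)}\label{app:normal}

First let $d=2$. Identify $E=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$ with $i$. Then $R$ is the sum of a complex number $r_1$ and a traceless symmetric matrix with eigenvalues $\pm r_2$, and $\det R=|r_1|^2-r_2^2>0$.

Seek a solution $C=xI+\omega E+S$, where $\omega>\nu>0$ and $S$ is symmetric with eigenvalues $\pm\sqrt{\omega^2-\nu^2}$. The frequencies of $C$ are $\omega$ and $\nu$. Put
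\[
\gamma=\omega/\nu,\qquad\zeta=e^{x+i\nu},\qquad\eta=\lambda(x+i\nu)/\zeta .
\]
The matrix $B=(S-\omega E)/\nu$ satisfies $B^2=-I$. Hence $h=(\re\zeta)I+(\im\zeta)B$ and $Y=(\re\eta)I+(\im\eta)B$. Therefore \eqref{eq:alg} holds, for a suitable choice of the eigenvectors of $S$, as soon as
\begin{equation}\label{eq:two}
e^{2i\omega}\big(\re(\zeta+\eta)-i\gamma\im(\zeta-\eta)\big)=r_1,\qquad
\sqrt{\gamma^2-1}\,\im(\zeta+\eta)=r_2 .
\end{equation}
Write $\omega=\pi k+\varphi/2$ and $\nu=2\pi l+\theta$ with integers $k,l$, and regard $(x,\theta,\varphi)$ as the unknowns.

Fix $\gamma_0>1$ with $\gamma_0^2r_2^2/(\gamma_0^2-1)<|r_1|^2$. If $(\eta,\gamma)$ is replaced by $(0,\gamma_0)$, then \eqref{eq:two} has a non-degenerate solution with $\re\zeta>0$. Indeed, the second equation determines $\im\zeta$, the modulus of the first determines $\re\zeta$, and its argument determines $\varphi$. Now suppose that
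\[
1/\delta\le l\le\delta/\lambda,\qquad|k/(2l)-\gamma_0|\le\delta .
\]
Near that solution, $\eta$ and $\gamma-\gamma_0$ are $O(\delta)$ in $C^1$. For a fixed small $\delta$, the implicit function theorem thus solves \eqref{eq:two}, with bounded $(x,\theta,\varphi)$, for each of these pairs $(k,l)$. For small $\lambda$ there are at least $c\lambda^{-2}$ such pairs, with $c>0$.

Now let $R$ be normal with $\det R>0$. In some orthonormal basis it is a direct sum of $m$ blocks of size $2$ with positive determinant and, for odd $d$, a positive scalar $r$. The scalar equation $e^x+\lambda xe^{-x}=r$ has a solution, and direct sums of solutions solve \eqref{eq:char}. This gives at least $c^m\lambda^{-2m}$ choices of integers $(k_j,l_j)_{j\le m}$. For each, $f(C)$ is within a bounded distance of the two lists $k$ and $l$ after sorting. So only boundedly many choices share a box, and $\sum_an_\lambda(a)\ge c'\lambda^{-2m}$ with $c'>0$. By \eqref{eq:sum}, $\kappa>0$ in both cases.\qed

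\subsection{Proof of Theorem~\ref{thm:type}}\label{app:type}

\newP{Second variation} Let $A$ be critical, and let $V_t$ be smooth with $V_0=V_1=0$. The trajectory $e^{\epsilon V_t}\Phi_t$ has the same end points as $\Phi_t$. Its weight is
\[
A+\epsilon B+\tfrac{\epsilon^2}2[V,B]+O(\epsilon^3),\qquad B=\dot V+[V,A].
\]
The map $V\mapsto B$ is injective. Since $A$ is critical,
\begin{equation}\label{eq:hess}
{\sf D}^2\sfJ[A](B,B)=\lambda\int_0^1\big\langle B,\ B+[V^\top,A]\big\rangle\ud t .
\end{equation}

\newP{Part (i)} For skew $V$, the integrand in \eqref{eq:hess} is $\langle\dot V+[V,\Omega],\dot V\rangle$. This is the classical index form of the geodesic $e^{t\Omega}$ in $SO(d)$; cf.\ \cite[\S21]{Mil}. The substitution $V_t=e^{t\Omega/2}U_te^{-t\Omega/2}$ turns \eqref{eq:hess} into
\begin{equation}\label{eq:form}
\lambda\int_0^1\Big(\|\dot U\|^2-\tfrac14\|[U,\Omega]\|^2\Big)\ud t .
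\end{equation}
Put $\bar\omega=\omega_1+\omega_2$, with $\omega_2=0$ if $d=3$. The map $U\mapsto[U,\Omega]$ on skew matrices has eigenvalues $\pm i\bar\omega$. So there is a plane of skew matrices $U^\circ$ with $\|[U^\circ,\Omega]\|=\bar\omega\|U^\circ\|$. The form \eqref{eq:form} is negative definite on the span of the functions $\sin(j\pi t)U^\circ$ with $1\le j<\bar\omega/2\pi$. Hence the index is at least $\bar\omega/\pi-2$.

If $v$ is a unit eigenvector of $C$ with eigenvalue $\mu$, then $|\im\mu|=|\bar v^\top\Omega v|\le\omega_1$. So $\nu_1\le\omega_1$. A critical point of index at most $q$ therefore has $f(C)\in[0,q+2]^{2m}$, and this cube meets $(q+3)^{2m}$ boxes.

\newP{Part (ii)} A normal $C$ acts as $xI+\nu_1E$ on some plane and preserves its orthogonal complement. Take $V$ symmetric, traceless and supported on this plane. The integrand in \eqref{eq:hess} is then $\langle\dot V+[V,\Omega],\dot V+2[V,\Omega]\rangle$. The substitution $V_t=e^{3t\Omega/2}U_te^{-3t\Omega/2}$ gives \eqref{eq:form} again, now with $\|[U,\Omega]\|=2\nu_1\|U\|$. For $U_t=\sin(\pi t)U^\circ$, its value is
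\[
\tfrac\lambda2(\pi^2-\nu_1^2)\|U^\circ\|^2<0 .
\]

\newP{Part (iii)} It suffices to show that a local minimizer has $\nu_1\le\pi$, because then only boxes with $l=0$ occur. This threshold is the first conjugate time on $SL(2)$ \cite{PS,LB}. A direct argument follows.

Suppose $A$ is a local minimizer with $\nu_1>\pi$. By (ii), $C$ is not normal. At $t_0=\pi/\nu_1<1$ the matrix $e^{t_0C^\top}$ is scalar, so $\Phi_{t_0}$ commutes with rotations. Replace $A_t$ by $e^{\epsilon E}A_te^{-\epsilon E}$ on $[0,t_0]$. This leaves $\sfJ$ unchanged, so for small $\epsilon\ne0$ the new weight is also a local minimizer. It has a jump at $t_0$, because the symmetric part of $A_{t_0}$ is not scalar. This contradicts Proposition~\ref{prop:TKM}.

\newP{Part (iv)} Give $GL^+(d)$ the complete right-invariant metric $\|\ud\Phi\,\Phi^{-1}\|$. On its universal cover, let $\delta(g)$ be the distance from the identity, and regard $L$ as a function of $g$. A weight $A$ has a lifted end point $g(A)$, which depends continuously on $A$, and
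\[
\sfJ[A]\ge H_\lambda(g(A)),\qquad H_\lambda(g):=\tfrac\lambda2\delta(g)^2+L(g).
\]
For each $g$, equality is attained by a minimizing geodesic.

Choose $r>0$ so that the closed balls of radius $r$ about the lifts of $R$ are disjoint. On their boundary spheres $L\ge c_0>0$. The same $c_0$ works for all lifts, because deck transformations are isometries. Let $\tilde R$ be a lift with $\lambda r\delta(\tilde R)<c_0$. Since $\delta$ is $1$-Lipschitz, on the sphere about $\tilde R$ one has
\[
H_\lambda\ge\tfrac\lambda2\delta(\tilde R)^2-\lambda r\delta(\tilde R)+c_0>H_\lambda(\tilde R).
\]
So the minimum of $H_\lambda$ on the ball is attained at an interior point $g_\lambda$. A minimizing geodesic to $g_\lambda$ gives a local minimizer of $\sfJ$. Since $\sfJ$ is constant on its component, the end points of that component cannot reach the sphere. Different lifts thus give different components.

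For $d\ge3$ there are two lifts, and both qualify for small $\lambda$. For $d=2$ the lifts $\tilde R_n$ are indexed by $n\in\Z$. Appending full rotations shows that $\delta(\tilde R_n)\le\delta(\tilde R_0)+2\sqrt2\pi|n|$, so at least $c/\lambda$ lifts qualify.

Finally, for a fixed lift, $L(g_\lambda)\le\frac\lambda2\delta(\tilde R)^2$. Hence $g_\lambda\to\tilde R$ and $H_\lambda(g_\lambda)/\lambda\to\frac12\delta(\tilde R)^2$. Two lifts at different distances therefore give a non-global local minimizer for all small $\lambda$. For $d=2$ such lifts exist, because a bounded set contains only finitely many lifts. For $d\ge3$, if the two distances are equal then two minimizing geodesics join $I$ to $R$. In that case $R$ lies in the cut locus of $I$, which has measure zero.\qed

\end{document}
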